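\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{Global convergence of second order asymptotical regularization\\ for semilinear inverse source problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that Second Order Asymptotical Regularization (SOAR), applied to the plain boundary misfit, solves the inverse source problem for $-\triangle u+u+a(x)f(u)=p\chi_{\Omega_0}$ without a good initial guess. Here $a\ge0$, $f$ is nondecreasing, and $f'$ and $(1+|u|)f''$ are bounded but need not be small. The nonlinearity may act everywhere if the domain and the source region are smooth simply connected planar domains, or balls in space. In other smooth geometries we require that it be confined to the source region, and that this region have connected complement. For every constant damping and all initial data, SOAR with the total energy discrepancy principle converges strongly to an exact source as the noise level $\delta$ tends to zero. For the damping $r/t$, the same holds on any prescribed ball of initial data once $r$ is large, and the terminating time is $o(\delta^{-1})$. Analogous results hold for the Landweber and Nesterov iterations, with a small step size and large $r$, and for the planar semilinear Cauchy problem. The tangential cone condition, local convexity of the misfit and range invariance can all fail for the source problem.

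\medskip\noindent\emph{Keywords:} Inverse source problems; Semilinear elliptic equations; Asymptotical regularization; Global convergence; Nesterov acceleration; Discrepancy principle.
\end{abstract}

\section{Introduction}

In this paper we study the following nonlinear inverse source problem: given $g_1$ and $g_2$ on $\Gamma$, find $p\in P=L^2(\Omega_0)$ such that
\begin{equation}\label{BVP}
\left\{\begin{array}{l}
-\triangle u+u+a(x)f(u)=p\chi_{\Omega_0}\ \text{ in }\Omega,\\
u=g_1\ \text{ and }\ \dn u=g_2\ \text{ on }\Gamma .
\end{array}\right.
\end{equation}
The bounded domain $\Omega\subset\mathbb R^d$ ($d=2,3$) and the open set $\Omega_0\Subset\Omega$ have smooth boundaries $\Gamma$ and $\Sigma$, and $\Omega_1=\Omega\setminus\overline{\Omega_0}$ is connected. We assume that $0\le a\in C^1(\overline\Omega)$ and that, for some constant $M$ of arbitrary size,
\begin{equation}\label{f}
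f\in C^2(\mathbb R),\qquad 0\le f'(u)\le M,\qquad (1+|u|)\,|f''(u)|\le M .
\end{equation}
Examples are $\arctan u$, $\ln(1+e^u)$, and any nondecreasing $C^2$ function that is affine near $+\infty$ and near $-\infty$. We also assume one of the following two conditions.
\begin{itemize}
\item[(G1)] $d=2$ and $\Omega,\Omega_0$ are simply connected domains, or $d=3$ and $\Omega,\Omega_0$ are balls.
\item[(G2)] $a=0$ in $\Omega_1$.
\end{itemize}
The main case is (G1). There the data must be continued through a nonlinear medium before they reach the source.

Let (\ref{BVP}) have a solution $p^\dagger$. Like its linear counterpart, the problem has many solutions, and the task is to approximate one of them stably. We write $\|\cdot\|_{k,G}$ for the norm of $H^k(G)$. The noisy data satisfy
\begin{equation}\label{noise}
\|g_1^\delta-g_1\|_{0,\Gamma}+C_\Gamma\|g_2^\delta-g_2\|_{0,\Gamma}\le\delta ,
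\end{equation}
where $\|\cdot\|_{0,\Gamma}^2\le C_\Gamma\|\cdot\|^2_{1,\Omega}$, and $g_2,g_2^\delta$ lie in a fixed bounded subset of $L^\infty(\Gamma)$. Let $u^\delta(p)$ solve the differential equation with Neumann data $g_2^\delta$. We use the boundary fitting formulation
\[
F^\delta(p)=u^\delta(p)|_\Gamma-g_1^\delta\in Y=L^2(\Gamma),\qquad V(p)=\tfrac12\|F^\delta(p)\|^2 .
\]
Second order asymptotical regularization (SOAR) follows the flow
\begin{equation}\label{flow}
\ddot p(t)+\eta(t)\dot p(t)+\nabla V(p(t))=0,\qquad p(t_0)=p_0,\quad \dot p(t_0)=\dot p_0 .
\end{equation}
The total energy discrepancy principle stops it at
\begin{equation}\label{stop}
T^*=\inf\{t\ge t_0:\ E\le\tau^2\delta^2\},\qquad E=\|F^\delta(p)\|^2+\|\dot p\|^2 .
\end{equation}
Morozov's principle uses $\|F^\delta(p)\|^2$ in place of $E$.

Zhang and Gong \cite{ZG} developed SOAR for the linear case $a=0$, in a coupled complex boundary formulation. They studied weak convergence for constant $\eta$ and for $\eta=r/t$, and proposed the method for nonlinear inverse problems in PDEs. The linear theory, including strong convergence and rates, is now well developed \cite{ZH,GHZ,BDES,Neu}. For nonlinear problems, the closest results fall into three groups.

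The first group treats gradient methods under the tangential cone condition
\begin{equation}\label{TCC}
\|F(p)-F(\tilde p)-F'(\tilde p)(p-\tilde p)\|\le c\,\|F(p)-F(\tilde p)\|
\end{equation}
\cite{HNS,Tau,HR17}, under local convexity of $V$ \cite{HR18}, or under generalizations of these \cite{Kin}. The results are local, and the conditions have been verified mainly for interior measurements.

The second group uses the invariance of the range of $F'(p)$. Kaltenbacher \cite{Kal} describes convergence for boundary measurements as a long-standing difficulty, and uses range invariance to analyse variational methods and locally convergent Newton type methods.

The third group changes the functional. Klibanov's convexification \cite{Kli,KKLY} inserts a Carleman weight and a Tikhonov term, so that the functional becomes strictly convex on a prescribed ball. Gradient methods then need no good initial guess.

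We show that for (\ref{BVP}) no weight, penalty or projection is needed to dispense with a good initial guess. This is so although (\ref{TCC}), convexity and range invariance can all fail in every neighbourhood of every solution (Proposition \ref{fail}).

\begin{theorem}\label{main}
Assume (\ref{f}), and (G1) or (G2). Let $\tau>1$. There are radii $\varrho(r)>0$, defined for $r>3+2/(\tau^2-1)$, independent of $\delta$, and with $\varrho(r)\to\infty$ as $r\to\infty$, for which the following holds. Consider either of the cases
\begin{itemize}
\item[] Case I: $\eta>0$ is any constant, $t_0=0$, and $p_0,\dot p_0\in P$ are arbitrary;
\item[] Case II: $\eta=r/t$, $t_0=1$, and $\|p_0-p^\dagger\|+\|\dot p_0\|\le\varrho(r)$.
\end{itemize}
\begin{itemize}
\item[(i)] For exact data, $p(t)$ converges in norm to a solution $p_\infty$ of (\ref{BVP}). Moreover, $E=o(t^{-1})$ in Case I and $E=o(t^{-2})$ in Case II.
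\item[(ii)] For noisy data, $T^*$ is finite and $\|p^\delta(T^*)-p_\infty\|\to0$ as $\delta\to0$. Moreover, $T^*=o(\delta^{-2})$ in Case I and $T^*=o(\delta^{-1})$ in Case II.
\item[(iii)] Morozov's principle stops no later than $T^*$. For any $\delta_n\to0$, its outputs have a subsequence that converges in norm to a solution of (\ref{BVP}).
\end{itemize}
\end{theorem}

The proof has two parts. First we show that, at the scale $\sigma$ resolved by the flow, the Taylor remainder of $F$ is smaller than the error by a power of $\ln\sigma$. This gain is square integrable against $d\sigma/\sigma$, and it is uniform in the size of $p$. Then we add two resolvent corrections to the usual Lyapunov function of the flow \cite{Alv,SBC,ACPR}, and obtain a linear Gronwall inequality. The Carleman weight and the resolvents appear only in the proof.

Section 2 establishes the properties of the forward operator. Sections 3 and 4 treat exact and noisy data. Section 5 proves the corresponding theorem for the Landweber and Nesterov iterations. Section 6 deals with the Cauchy problem, whose solution is unique, and Section 7 concludes.

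\section{Properties of the forward operator}

\subsection{Two estimates for the linearized problem}

Let $\mathcal C=\{c\in L^\infty(\Omega):0\le c\le M\|a\|_\infty\}$ and $L_c=-\triangle+1+c$. For $h\in P$ and $w\in Y$, define $z=z_c(h)$ and $v=v_c(w)$ by
\[
L_cz=h\chi_{\Omega_0},\quad \dn z|_\Gamma=0;\qquad\qquad L_cv=0,\quad\dn v|_\Gamma=w .
\]
Put $A_ch=z|_\Gamma$. Green's formula gives $A_c^*w=v|_{\Omega_0}$. Elliptic regularity and the trace theorems \cite{LM} give, uniformly in $c\in\mathcal C$,
\begin{equation}\label{reg}
\begin{gathered}
\|z\|_{L^\infty(\Omega)}+\|z\|_{2,\Omega}\le C\|h\|,\qquad \|v\|_{1,\Omega}+\|v\|_{1,\Gamma}\le C\|w\|,\\
\|v\|_{-1/2,\Sigma}+\|\dn v\|_{-3/2,\Sigma}\le C(\|v\|_{0,\Omega_0}+\|\triangle v\|_{0,\Omega_0})\le C\|A_c^*w\| .
\end{gathered}
\end{equation}

\begin{lemma}\label{ext}
Assume (G1). For all $c,\tilde c\in\mathcal C$, $h\in P$, $w\in Y$ and $\sigma\ge1$,
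\[
\int_{\Omega_1}|z_{\tilde c}(h)\,v_c(w)|\,dx\le\frac{C}{\ln(1+\sigma)}\big(\|h\|+\sigma\|A_{\tilde c}h\|\big)\big(\sigma^{-1}\|w\|+\|A_c^*w\|\big).
\]
\end{lemma}

The proof uses one weight with both signs, that is, a limiting Carleman weight in the sense of \cite{KSU}. Separation of variables for such weights is also used in \cite{KSaU}.

\begin{proof}
Under (G1) there is a conformal diffeomorphism $\Phi:[0,\ell]\times\mathbb S^{d-1}\to\overline{\Omega_1}$, smooth up to the boundary, that takes $\{0\}\times\mathbb S^{d-1}$ to $\Sigma$. For $d=2$ it comes from the conformal map onto an annulus. For $d=3$ it comes from a M\"obius map that makes the two spheres concentric. Let $y\in[0,\ell]$ be the axial variable, $j$ the conformal factor, and $\Lambda=(1-\triangle_{\mathbb S^{d-1}})^{1/2}$.

Let $\phi\in H^2(\Omega_1)$ solve $L_c\phi=0$. By conformal covariance, $\hat\phi=j^{(d-2)/2}\phi\circ\Phi$ satisfies
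\[
\hat\phi_{yy}=\Lambda^2\hat\phi+\big(j^2(1+c\circ\Phi)+\tfrac14(d-2)^2-1\big)\hat\phi .
\]
Hence $U=U_\phi=(\hat\phi+\Lambda^{-1}\hat\phi_y,\ \hat\phi-\Lambda^{-1}\hat\phi_y)$ solves
\begin{equation}\label{sys}
U_y=JU+|J|^{-1}G,\qquad J=\operatorname{diag}(\Lambda,-\Lambda),\qquad |G(y)|_0\le C|U(y)|_0 .
\end{equation}
Here $|U|_k$ is the $L^2(\mathbb S^{d-1})$ norm of $|J|^kU$. At $y=0$ and $y=\ell$, it is equivalent to the $H^k\times H^{k-1}$ norm of the Cauchy data of $\phi$.

Let $n=\pm N$ with $N\ge1$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $J$ for $(-\infty,n)$ and $[n,\infty)$. Then
\begin{align*}
U(y)={}&e^{yJ}\Pi_-U(0)+e^{(y-\ell)J}\Pi_+U(\ell)\\
&+\int_0^ye^{(y-y')J}\Pi_-|J|^{-1}G\,dy'-\int_y^\ell e^{(y-y')J}\Pi_+|J|^{-1}G\,dy' .
\end{align*}
After conjugation with $e^{-ny}$, both kernels have norm at most
\[
\sup_{|\lambda|\ge1}|\lambda|^{-1}e^{-|\lambda-n||y-y'|}\le e^{-N|y-y'|/2}+2/N .
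\]
By Young's inequality, the integral operators have norm $O(1/N)$ on $L^2$ of the cylinder. They can therefore be absorbed for $N\ge N_0$. Since $\int_0^\ell e^{-2y|\lambda-n|}dy\le C/(1+|\lambda-n|)$, we obtain
\begin{equation}\label{carl}
\|e^{-ny}U\|_{L^2}\le C\big|(1+|J-n|)^{-1/2}\Pi_-U(0)\big|_0+Ce^{-n\ell}|\Pi_+U(\ell)|_0 .
\end{equation}

For bounded $\sigma$ the lemma follows from (\ref{reg}). Otherwise write $\sigma=N^{3/2}e^{N\ell}$ with $N\ge N_0$. Apply (\ref{carl}) to $z=z_{\tilde c}(h)$ with $n=-N$. We have $|\Pi_-U(0)|_0\le N^{-3/2}|U(0)|_{3/2}\le CN^{-3/2}\|h\|$ and $|U(\ell)|_0\le C\|A_{\tilde c}h\|$. Thus
\begin{equation}\label{cz}
\|e^{Ny}U_z\|_{L^2}\le CN^{-3/2}\big(\|h\|+\sigma\|A_{\tilde c}h\|\big).
\end{equation}
Next apply (\ref{carl}) to $v=v_c(w)$ with $n=N$; by density, $w$ may be taken smooth. As $|\lambda|\le N(1+|\lambda-N|)$, the first term is at most $CN^{1/2}|U(0)|_{-1/2}$. Also $|\Pi_+U(\ell)|_0\le N^{-1}|U(\ell)|_1$. By (\ref{reg}),
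\[
\|e^{-Ny}U_v\|_{L^2}\le CN^{1/2}\big(\|A_c^*w\|+\sigma^{-1}\|w\|\big).
\]
Multiply the two estimates and use $\ln(1+\sigma)\le CN$.
\end{proof}

\begin{lemma}\label{int}
Assume (G1) or (G2). Let $c\in\mathcal C$, and let $h\in P$ satisfy $L_ch=0$ in $\Omega_0$. Then, for $g\in H^1(\Omega_0)$ and $\nu\ge1$,
\[
|(g,h)|\le C(\ln(1+\nu))^{-3/4}\|g\|_{1,\Omega_0}\big(\|h\|+\nu\|A_ch\|\big).
\]
\end{lemma}

\begin{proof}
We may assume that $\nu$ is large. In Appendix A we show that
\begin{equation}\label{berg}
g=\phi+L_c\psi,\qquad\psi\in H_0^2(\Omega_0),\qquad L_c\phi=0,\qquad\|\phi\|_{1,\Omega_0}\le C\|g\|_{1,\Omega_0}.
\end{equation}
Let $z=z_c(h)$. Then $(g,h)=(\phi,h)=(\phi,L_cz)$, and Green's formula in $\Omega_0$ yields
\[
|(g,h)|\le C\|g\|_{1,\Omega_0}\big(\|z\|_{1/2,\Sigma}+\|\dn z\|_{-1/2,\Sigma}\big).
\]

Under (G1), the last bracket is at most $C|U_z(0)|_{1/2}$. Write $\nu=N^{3/2}e^{N\ell}$, and let $\Pi$ be the spectral projection for $|J|\le N/2$. Then $|(1-\Pi)U_z(0)|_{1/2}\le CN^{-1}\|h\|$. Integrating (\ref{sys}) backwards from $\ell$ gives
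\[
|\Pi U_z(0)|_{1/2}\le N^{1/2}e^{N\ell/2}|U_z(\ell)|_0+C\int_0^\ell e^{Ny/2}|U_z|_0\,dy\le CN^{-3/2}\big(\|h\|+\nu\|A_ch\|\big),
\]
by (\ref{cz}). This proves the claim.

Under (G2), $\triangle z=z$ in $\Omega_1$, so the bracket is at most $C\|z\|_{1,\Omega_1}$. We use the stability estimate of Bourgeois \cite{Bou} for bounded connected $C^{1,1}$ domains. For each $\kappa\in(0,1)$ it provides $c_1>0$ such that, for small $\epsilon>0$ and all $z\in H^2(\Omega_1)$,
\[
\|z\|_{1,\Omega_1}\le e^{c_1/\epsilon}\big(\|\triangle z-z\|_{0,\Omega_1}+\|z\|_{1,\Gamma}+\|\dn z\|_{0,\Gamma}\big)+\epsilon^\kappa\|z\|_{2,\Omega_1}.
\]
Take $\kappa=3/4$ and use $\|z\|_{1,\Gamma}\le C\|A_ch\|^{1/3}\|h\|^{2/3}$. This gives $\|z\|_{1,\Omega_1}\le C\epsilon^{3/4}\|h\|+C\epsilon^{-2}e^{3c_1/\epsilon}\|A_ch\|$. Choose $\epsilon=6c_1/\ln\nu$.
\end{proof}

\subsection{The nonlinearity conditions}

We write $F=F^\delta$ when $\delta$ is fixed. For $p,\tilde p\in P$ and $\sigma\ge1$, put
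\[
A=F'(p),\quad e=p-\tilde p,\quad R=F(p)-F(\tilde p)-Ae,\quad D_\sigma=\|e\|+\sigma\|F(p)-F(\tilde p)\| .
\]

\begin{theorem}\label{H}
The maps $F^\delta$ are of class $C^2$. There are $L\ge1$ and, for each $B>0$, a constant $K_B$, all independent of $\delta$, with the following properties. For all $p,h,k\in P$, $w\in Y$, $\|\tilde p\|\le B$ and $1\le\nu\le\sigma$,
\begin{gather}
\|F'(p)\|,\ \|F''(p)\|\le L,\quad\|F^\delta(p)-F^0(p)\|\le\delta,\quad\|(F^\delta-F^0)'(p)\|\le L\delta,\tag{H0}\\
|(w,F''(p)[k,h])|\le L\|k\|\big(\|h\|+\sigma\|Ah\|\big)\big(\sigma^{-1}\|w\|+\|A^*w\|\big),\tag{H1}\\
|(w,R)|\le\eps(\nu)D_\sigma\big(\sigma^{-1}\|w\|+\|A^*w\|+\nu\|AA^*w\|\big),\tag{H2}
\end{gather}
where $\eps(\nu)=K_B(\ln(1+\nu))^{-3/4}$.
\end{theorem}

Note that no bound is imposed on $p$.

\begin{proof}
By monotonicity, the state $u=u^\delta(p)$ exists and is unique. It differs by an $H^2$ function from the bounded solution of the linear Neumann problem with data $g_2^\delta$. Hence $\|u\|_{1,\Omega}+\|u\|_\infty\le C(1+\|p\|)$. The implicit function theorem in $H^1\cap L^\infty$ shows that $F\in C^2$, with
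\[
F'(p)=A_c,\qquad c=af'(u)\in\mathcal C,\qquad (w,F''(p)[k,h])=-\int_\Omega af''(u)\,z_c(k)z_c(h)v_c(w)\,dx .
\]
Testing the difference of the state equations with $u^\delta-u^0$ gives $\|u^\delta-u^0\|_{0,\Gamma}\le C_\Gamma\|g_2^\delta-g_2\|_{0,\Gamma}$ and $\|u^\delta-u^0\|_{1,\Omega}\le C\delta$. So the two potentials differ by $O(\delta)$ in $L^2$. With (\ref{noise}) and (\ref{reg}), this proves (H0).

For (H1), use $\|z_c(k)\|_\infty\le C\|k\|$. The integral of $|z_c(h)v_c(w)|$ over $\Omega_0$ is at most $C\|h\|\|A^*w\|$. The contribution of $\Omega_1$ vanishes under (G2), and is bounded by Lemma \ref{ext} under (G1).

For (H2), let $\tilde u=u^\delta(\tilde p)$ and $z=u-\tilde u$. Then $z=z_{\tilde c}(e)$, where $\tilde c=a\int_0^1f'(\tilde u+\lambda z)\,d\lambda\in\mathcal C$, and $A_{\tilde c}e=F(p)-F(\tilde p)$. Also $L_cz=e\chi_{\Omega_0}-ag$, where $g=f(u)-f(\tilde u)-f'(u)z$. Therefore
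\[
(w,R)=-\int_\Omega ag\,v_c(w)\,dx .
\]
As $|g|\le M|z|$, the part over $\Omega_1$ again vanishes or is bounded by Lemma \ref{ext}. Further,
\[
\nabla g=\big(f'(u)-f'(\tilde u)-f''(u)z\big)\nabla\tilde u-f''(u)z\,\nabla z .
\]
By (\ref{f}), $|\nabla g|\le2M|z||\nabla\tilde u|+M(1+|\tilde u|)|\nabla z|$. Thus $\|ag\|_{1,\Omega_0}\le C(1+B)\|e\|$. Lemma \ref{int} with $h=A^*w$ bounds the part over $\Omega_0$.
\end{proof}

The convergence proofs below use only (H0)--(H2) and $F^0(p^\dagger)=0$. They apply to any family of $C^2$ maps between real Hilbert spaces with these properties. The classical conditions are not available, as the next result shows. Its proof is in Appendix B.

\begin{proposition}\label{fail}
Let $f''>0$ and $\delta=0$, and let $p^\dagger$ be any solution.
\begin{itemize}
\item[(i)] If $a\not\equiv0$ in $\Omega_0$, then in every ball around $p^\dagger$ the functional $V$ is not convex, and (\ref{TCC}) fails for every $c$.
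\item[(ii)] If $a|_{\Omega_1}$ is nonzero and supported in a closed ball contained in $\Omega_1$, then every ball around $p^\dagger$ contains a $p$ with $\operatorname{ran}F'(p)\not\subset\operatorname{ran}F'(p^\dagger)$.
\end{itemize}
\end{proposition}

\subsection{The correctors}

For a convex functional one tests the flow with $e$. We shall test it with $e+b_\sigma$, where
\begin{equation}\label{corr}
\zeta_\sigma=(\sigma^{-2}+AA^*)^{-1}R,\qquad b_\sigma=A^*\zeta_\sigma,\qquad\text{so that}\quad A(e+b_\sigma)=F(p)-F(\tilde p)-\sigma^{-2}\zeta_\sigma .
\end{equation}
For fixed $\tilde p$, these are $C^1$ functions of $(p,\sigma)$.

\begin{lemma}\label{cor}
Let $\|\tilde p\|\le B$ and $1\le\nu\le\sigma$.
\begin{itemize}
\item[(i)] Each of $\|\zeta_\sigma\|/\sigma$, $\|\zeta_\nu\|/\nu$ and $\|b_\sigma-b_\nu\|$ is at most $3\eps(\nu)D_\sigma$.
\item[(ii)] $\|b_\sigma\|^2+\sigma^{-2}\|\zeta_\sigma\|^2\le D_\sigma^2$ and $\|b_\sigma\|\le L\sigma\|e\|^2$.
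\item[(iii)] $\|\partial_\sigma\zeta_\sigma\|\le2\|\zeta_\sigma\|/\sigma$ and $\|\partial_\sigma b_\sigma\|\le\|\zeta_\sigma\|/\sigma^2$.
\item[(iv)] $\|\partial_p\zeta_\sigma\|\le6L\sigma D_\sigma$ and $\|\partial_pb_\sigma\|\le6LD_\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $Q_\sigma=(1+\sigma^2AA^*)^{-1}$. Then $\|Q_\sigma\|\le1$, $\|\sigma A^*Q_\sigma\|\le\frac12$ and $\|\sigma^2AA^*Q_\sigma\|\le1$. Let $y\in Y$ and $h\in P$ be unit vectors.

(i) Apply (H2) with $w=\sigma Q_\sigma y$, with $w=\nu Q_\nu y$, and with $w=(\sigma^2-\nu^2)Q_\sigma Q_\nu Ah$. By the spectral theorem, the bracket in (H2) is at most $3$ in each case.

(ii) We have $\|b_\sigma\|^2+\sigma^{-2}\|\zeta_\sigma\|^2=(\zeta_\sigma,R)=(\zeta_\sigma,F(p)-F(\tilde p))-(b_\sigma,e)$. The Cauchy--Schwarz inequality gives the first bound. The second follows from $\|R\|\le L\|e\|^2$.

(iii) This follows from $\partial_\sigma\zeta_\sigma=2\sigma^{-1}Q_\sigma\zeta_\sigma$.

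(iv) Let $S=F''(p)[k,\cdot]$ and $\xi=e+b_\sigma$. Since $\partial_pR[k]=-Se$, differentiation gives $\partial_p\zeta_\sigma[k]=-\sigma^2Q_\sigma(S\xi+AS^*\zeta_\sigma)$ and $\partial_pb_\sigma[k]=S^*\zeta_\sigma+A^*\partial_p\zeta_\sigma[k]$. Hence
\[
\sigma^{-1}(\partial_p\zeta_\sigma[k],y)=-(w_1,S\xi)-(\zeta_\sigma,Sh_1),\qquad(\partial_pb_\sigma[k],h)=-(w_2,S\xi)+(\zeta_\sigma,Sh_2),
\]
where $w_1=\sigma Q_\sigma y$, $h_1=A^*w_1$, $h_2=(1+\sigma^2A^*A)^{-1}h$ and $w_2=\sigma^2Ah_2$. For $i=1,2$, both $\|h_i\|+\sigma\|Ah_i\|$ and $\sigma^{-1}\|w_i\|+\|A^*w_i\|$ are at most $3/2$. By (ii) and (\ref{corr}),
\[
\|\xi\|+\sigma\|A\xi\|\le(1+\sqrt2)D_\sigma,\qquad\sigma^{-1}\|\zeta_\sigma\|+\|A^*\zeta_\sigma\|\le\sqrt2D_\sigma .
\]
Now apply (H1), and note that $\frac32(1+2\sqrt2)<6$.
\end{proof}

\section{Convergence for noise-free boundary data}

\subsection{A common form of Cases I and II}

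We introduce a new time $s\ge1$ and a mass $m=\dot s^2$:
\[
\text{Case I: }\ s=1+\frac t\eta,\quad m=\frac1{\eta^2};\qquad\quad\text{Case II: }\ s=1+\frac{t^2-1}{2(r-1)},\quad m=\frac{t^2}{(r-1)^2}.
\]
A prime on a function of time denotes $d/ds$. In Case II, $m/s\le m'=2/(r-1)$. In both cases (\ref{flow}) becomes
\begin{equation}\label{flows}
(mp')'+p'+A^*F(p)=0,\qquad E=\|F(p)\|^2+m\|p'\|^2,\qquad E'=-(2+m')\|p'\|^2 .
\end{equation}
The gradient $\nabla V$ is Lipschitz on bounded sets and $E$ is nonincreasing. So the solution is unique and global. By (H0), on bounded time intervals it converges in $C^1$ to the solution for exact data as $\delta\to0$.

Let $\sigma=\sqrt s$. Let $\nu(s)$ be a $C^1$ function with $1\le\nu\le\sigma$ and $0\le s\nu'\le\nu$. Define
\[
I=\tfrac12\|e\|^2+m(p',e+b_\sigma)+(F(p),\zeta_\nu).
\]

\begin{lemma}\label{vir}
Let $\|\tilde p\|\le B$. Write $F=F(p)$, $D=D_\sigma$ and $\eps=\eps(\nu)$. Whenever $m\le s$,
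\[
\big|I'+(F,F-F(\tilde p))\big|\le9\eps D\big(\|p'\|+\sigma^{-1}\|F\|\big)+(1+6LD)m\|p'\|^2+6L\nu D\|F\|\|p'\| .
\]
\end{lemma}

\begin{proof}
By (\ref{flows}), (\ref{corr}) and $(Ap',\zeta_\nu)=(p',b_\nu)$,
\[
I'+(F,F-F(\tilde p))=-(p',b_\sigma-b_\nu)+\sigma^{-2}(F,\zeta_\sigma)+m\|p'\|^2+m(p',b_\sigma')+(F,\zeta_\nu').
\]
Lemma \ref{cor}(i) bounds the first two terms. Parts (i), (iii) and (iv) bound the total derivatives:
\[
\|b_\sigma'\|\le\frac{3\eps D}{2s}+6LD\|p'\|,\qquad\|\zeta_\nu'\|\le\frac{6\eps D}{\sigma}+6L\nu D\|p'\| .\qedhere
\]
\end{proof}

\subsection{The stability estimate}

The following estimate is stated for all $\delta\ge0$, since Section 4 needs it too. Put
\[
\theta=1-\tau^{-2},\qquad Z(s)^2=\|p(s)-\tilde p\|^2+sE(s).
\]
Note that $1+2/\theta=3+2/(\tau^2-1)$.

\begin{proposition}\label{stab}
Fix $\tau>1$ and $B>0$. Fix $\eta$ in Case I, and $r_*>1+2/\theta$ in Case II. There is a continuous increasing function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$ and the following property. Let $F^0(\tilde p)=0$, $\|\tilde p\|\le B$, and $E\ge\tau^2\delta^2$ on $[s_1,s_2]$. In Case II, let $r\ge r_*$ and $r-1\ge\Psi(Z(s_1))$. Then
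\begin{equation}\label{stabeq}
Z(s_2)^2+\int_{s_1}^{s_2}\big(E+s\|p'\|^2\big)\,ds\le\Psi(Z(s_1))^2 .
\end{equation}
\end{proposition}

\begin{proof}
Write $Z_1=Z(s_1)$. We have $\|F(\tilde p)\|\le\delta\le\sqrt E$, so $D\le3Z$. Also $E-\delta^2\ge\theta E$. Let $\mu=\theta/2$ in Case I and $\mu=2/(r_*-1)$ in Case II. In both cases $\mu<\theta$.

We shall choose, in this order, $\nu_0$ large, $c_0$ small and $s_0$ large. We take $s_0$ so that $m/s\le\mu$ and $\nu_0s^{1/8}\le\sqrt s$ for $s\ge s_0$. In Steps 1--3 we assume
\begin{equation}\label{boot}
s_1\ge s_0,\qquad mZ\le c_0s\quad\text{on }[s_1,s_2].
\end{equation}
The constants $C$ depend only on $L$, $\theta$ and $\mu$.

\emph{Step 1: a Lyapunov function.} Let $\nu\ge\nu_0$ and $\cE=I+\kappa s(E-\delta^2)$. The quantity $\frac12(2+m')-\frac{3m}{2s}$ is at least $\frac14$ in Case I and at least $1-\mu$ in Case II. So we can fix $\kappa<\frac12$, close to $\frac12$, such that
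\begin{equation}\label{kappa}
2\kappa\theta>\mu,\qquad\kappa(2+m')-\frac{3m}{2s}\ge C^{-1}.
\end{equation}
Since $m\|p'\|\le\sqrt\mu\sqrt{sE}$, the first inequality shows that $\frac12\|e\|^2+m(p',e)+\kappa s(E-\delta^2)$ is comparable to $Z^2$. By Lemma \ref{cor}(i) and (ii),
\[
\|b_\sigma\|\le9\eps(\nu_0)Z+\min\{3Z,\,L\nu_0Z^2\}\le 9\eps(\nu_0)Z+(3L\nu_0)^{1/2}Z^{3/2}.
\]
With $m\|p'\|\le\sqrt{m/s}\,Z$ and (\ref{boot}), the remaining terms of $\cE$ satisfy
\[
|m(p',b_\sigma)|+|(F,\zeta_\nu)|\le\big(18\eps(\nu_0)+(3L\nu_0c_0)^{1/2}\big)Z^2 .
\]
Thus $C^{-1}Z^2\le\cE\le CZ^2$, once $\nu_0$ is large and $c_0$ is small.

Next, $(F,F-F(\tilde p))\ge\frac12(E-\delta^2)-\frac m2\|p'\|^2$. Lemma \ref{vir} and (\ref{flows}) give
\begin{align*}
\cE'\le{}&-(\tfrac12-\kappa)\theta E-\Big(\kappa(2+m')-\frac{3m}{2s}-18Lc_0\Big)s\|p'\|^2\\
&+27\eps(\nu)Z\big(\|p'\|+\sqrt{E/s}\big)+18L\nu s^{-1/2}\|p'\|Z^2 .
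\end{align*}
For small $c_0$, (\ref{kappa}) and Young's inequality yield
\begin{equation}\label{gron}
\cE'+C^{-1}\big(E+s\|p'\|^2\big)\le C\Big(\frac{\eps(\nu)^2}{s}+\frac{\nu\|p'\|}{\sqrt s}\Big)\cE .
\end{equation}
We use this inequality twice, with different functions $\nu$.

\emph{Step 2: slow growth.} Take $\nu=\nu_0$, so large that $C\eps(\nu_0)^2\le\frac14$. By (\ref{flows}), $\int_{s_1}^{s}\|p'\|^2\le E(s_1)\le Z_1^2$. Hence
\[
C\nu_0\int_{s_1}^s\frac{\|p'(\lambda)\|}{\sqrt\lambda}\,d\lambda\le C\nu_0Z_1\sqrt{\ln s}\le\tfrac14\ln s+(C\nu_0Z_1)^2 .
\]
Gronwall's lemma gives $Z(s)^2\le\Psi_1^2s^{1/2}$, where $\Psi_1=CZ_1e^{(C\nu_0Z_1)^2}$. In particular, $E(s)\le\Psi_1^2s^{-1/2}$.

\emph{Step 3: boundedness.} Take $\nu=\nu_0s^{1/8}$. Then $\int_1^\infty\eps(\nu)^2\,ds/s<\infty$, because $\eps(\nu)^2=O((\ln s)^{-3/2})$. For $S=2^js_1<s_2$, the Cauchy--Schwarz inequality, (\ref{flows}) and Step 2 give
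\[
\int_S^{\min\{2S,s_2\}}\frac{\nu\|p'\|}{\sqrt s}\,ds\le\nu_0(2S)^{1/8}\sqrt{E(S)}\le2\nu_0\Psi_1S^{-1/8}.
\]
These bounds are summable over $j\ge0$. So the coefficient of $\cE$ in (\ref{gron}) has an integral bounded in terms of $Z_1$ alone. Gronwall's lemma gives (\ref{stabeq}) with some function $\Psi_2$ of the required type.

\emph{Step 4: removal of (\ref{boot}).} From (\ref{flows}) alone, $\|p(s)-p(s_1)\|^2\le sE(s_1)/2$. Thus
\begin{equation}\label{crude}
Z(s)^2\le2sZ_1^2,\qquad\int_{s_1}^s\big(E+\lambda\|p'\|^2\big)d\lambda\le2sZ_1^2 .
\end{equation}
In Case I, this implies $mZ\le c_0s$ for all $s\ge\bar s=\max\{s_0,2m^2Z_1^2/c_0^2\}$. Use (\ref{crude}) up to $\bar s$, and Steps 1--3 afterwards.

In Case II, use (\ref{crude}) up to $s_0$. We obtain (\ref{stabeq}), with a function $\Psi_3$ independent of $r\ge r_*$, as long as $mZ\le c_0s$. Put $\Psi=4\Psi_3/c_0$. If $r-1\ge\Psi(Z_1)$, the estimate gives $mZ/s\le2\Psi_3(Z_1)/(r-1)\le c_0/2$. By continuity, $mZ\le c_0s$ persists up to $s_2$.
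\end{proof}

We can now define the radii in Theorem \ref{main}. Take $\tilde p=p^\dagger$. We have $\sqrt{E(1)}\le L\|p_0-p^\dagger\|+\delta+\|\dot p_0\|$. If $E(1)\ge\tau^2\delta^2$, the term $\delta$ can be absorbed, and
\begin{equation}\label{init}
Z(1)\le C_\tau\big(\|p_0-p^\dagger\|+\|\dot p_0\|\big),\qquad C_\tau=1+\frac{L\tau}{\tau-1}.
\end{equation}
Let $r_*=\min\{r,2+2/\theta\}$, and define $\varrho(r)$ by $\Psi(C_\tau\varrho(r))=r-1$. Then $\varrho(r)>0$. For large $r$ the function $\Psi$ does not depend on $r$, so $\varrho(r)\to\infty$.

\subsection{Strong convergence}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $\delta=0$. By Proposition \ref{stab}, $p$ is bounded and $E+s\|p'\|^2$ is integrable on $[1,\infty)$. Since $E$ is nonincreasing, $sE(s)\to0$. This gives the stated decay in $t$.

As in \cite{HNS}, we compare the trajectory with one of its later points. Let $s_1<s_2$ be large. Apply Lemma \ref{vir} on $[s_1,s_2]$ with $\tilde p=p(s_2)$, $B\ge\sup\|p\|$ and $\nu=\sqrt s$. There $\|F(\tilde p)\|^2\le E(s)$, so $D$ is bounded independently of $s_1$ and $s_2$. Therefore
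\[
|I'|\le C\big(E+s\|p'\|^2+\eps(\sqrt s)^2/s\big),\qquad\big|I-\tfrac12\|e\|^2\big|\le C\sqrt{sE},\qquad I(s_2)=0 .
\]
It follows that
\[
\|p(s_1)-p(s_2)\|^2\le C\sqrt{s_1E(s_1)}+C\int_{s_1}^\infty\big(E+s\|p'\|^2+\eps(\sqrt s)^2/s\big)\,ds .
\]
The right side tends to zero as $s_1\to\infty$. So $p(s)$ has a strong limit $p_\infty$, and $F^0(p_\infty)=0$.
\end{proof}

\section{Convergence for noisy data}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
Let $S^*$ be the value of $s$ that corresponds to $T^*$. For $s<S^*$, Proposition \ref{stab} and (\ref{init}) give $s\tau^2\delta^2\le\Psi(Z(1))^2$. Hence $S^*<\infty$.

Suppose first that the energy $E^0$ of the exact trajectory vanishes at some time. By uniqueness, that trajectory is constant. Then $E^\delta(1)\le\delta^2$, and both principles return $p_0=p_\infty$ at once.

Otherwise $E^0>0$ everywhere, and continuous dependence shows that $S^*\to\infty$ as $\delta\to0$. Now take $\tilde p=p_\infty$, with the corresponding function $\Psi$. By part (i), $Z^0(s)\to0$. Fix $s_1$ large; in Case II, so large that $\Psi(Z^0(s_1))<r-1$. Since $Z^\delta(s_1)\to Z^0(s_1)$, Proposition \ref{stab} gives
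\begin{equation}\label{restart}
\limsup_{\delta\to0}\ \sup_{s_1\le s\le S^*}Z^\delta(s)\le\Psi(Z^0(s_1)).
\end{equation}
Letting $s_1\to\infty$, we obtain
\[
\|p^\delta(S^*)-p_\infty\|^2+S^*\tau^2\delta^2\to0 .
\]
This is (ii), by the definition of $s$.

Morozov's time $S_M$ satisfies $S_M\le S^*$. Pass to a subsequence along which $S_M\to\bar s\in[1,\infty]$. If $\bar s=\infty$, then (\ref{restart}) gives convergence to $p_\infty$. If $\bar s<\infty$, continuous dependence gives convergence to $p^0(\bar s)$, and $F^0(p^0(\bar s))=0$.
\end{proof}

\begin{remark}
For an arbitrary nondecreasing $f\in C^2(\mathbb R)$, such as $u^3$ or $\sinh u$, conclusions (i)--(iii) hold for initial data close to $(p^\dagger,0)$. Indeed, by the comparison principle, $\|u^\delta(p)-u^0(p^\dagger)\|_\infty\le C(\|p-p^\dagger\|+\|g_2^\delta-g_2\|_\infty)$ with $C$ independent of $f$. Multiplying $f'$ by a cutoff function, we can thus achieve (\ref{f}) without changing $F^\delta$ on the unit ball around $p^\dagger$. By Proposition \ref{stab}, trajectories that start close enough stay in this ball until they are stopped.
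\end{remark}

\section{Time discretization: the Landweber and Nesterov iterations}

Let $p_1=p_0$. For $k\ge1$, consider
\begin{equation}\label{nest}
q_k=p_k+\beta_k(p_k-p_{k-1}),\qquad p_{k+1}=q_k-\omega\nabla V(q_k),\qquad\beta_k=\frac{k-1}{k+r-1}.
\end{equation}
We allow $r=\infty$, which means $\beta_k=0$ and gives the Landweber iteration. The discrete total energy is $E_k=\|F(p_k)\|^2+\|p_k-p_{k-1}\|^2/\omega$. Let $k^*$ be the first $k\ge1$ with $E_k\le\tau^2\delta^2$.

\begin{theorem}\label{disc}
Assume (\ref{f}), and (G1) or (G2). For all $\tau>1$ and $\varrho>0$ there are $\omega_0>0$ and $r_0<\infty$ such that the following holds whenever $\|p_0-p^\dagger\|\le\varrho$, $0<\omega\le\omega_0$ and $r_0\le r\le\infty$. For exact data, $p_k$ converges in norm to a solution $p_\infty$. For noisy data, $k^*$ is finite and $p^\delta_{k^*}\to p_\infty$ in norm as $\delta\to0$. Moreover, $k^*=o(\delta^{-1})$ if $r<\infty$, and $k^*=o(\delta^{-2})$ if $r=\infty$. The analogue of Theorem \ref{main}(iii) also holds.
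\end{theorem}

\begin{proof}
Put
\begin{gather*}
v_k=p_{k+1}-p_k,\qquad\alpha_k=\frac k{r-1},\qquad\gamma_k=\omega(\alpha_k+1),\qquad s_1=1,\qquad s_{k+1}=s_k+\gamma_k,\\
W_k=\frac{\|v_{k-1}\|+\|v_k\|}{\gamma_k},\qquad Z_k^2=\|p_k-\tilde p\|^2+s_kE_k,\qquad\mu=\max\Big\{4\omega,\frac3{r-1}\Big\}.
\end{gather*}
Here $W_k$ plays the role of $\|p'\|$. We take $\mu\le1$. Then $\gamma_{k+1}\le2\gamma_k$, and induction gives $\gamma_k(\alpha_k+1)\le\mu s_k$. In particular $s_{k+1}\le2s_k$. The iteration reads
\begin{equation}\label{rec}
(\alpha_k+1)v_k-\alpha_{k-1}v_{k-1}=-\gamma_k\nabla V(q_k).
\end{equation}
In Steps 1--3, $C$ and the small constant $c_0$ depend only on $L$ and $\tau$.

\emph{Step 1: energy decay.} Assume $\mu(1+Z_k)\le c_0$, and let $\varphi=\|F(q_k)\|$. Then $\varphi\le2\sqrt{E_k}$ and $\gamma_k\le\sqrt{\omega\mu s_k}$, so $\gamma_k\varphi\le\mu Z_k$. For small $c_0$ we get
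\[
\omega(L\varphi+L^2)\le1,\qquad\omega L\varphi\le(\alpha_k+1)^{-1}\le1-\beta_k .
\]
Taylor expansion of $F$ at $q_k$ gives
\[
\|F(p_{k+1})\|^2-\|F(p_k)\|^2\le2(\nabla V(q_k),v_k)+(L\varphi+L^2)\|p_{k+1}-q_k\|^2+L\varphi\beta_k^2\|v_{k-1}\|^2 .
\]
Also $2\omega(\nabla V(q_k),v_k)=\beta_k^2\|v_{k-1}\|^2-\|v_k\|^2-\|p_{k+1}-q_k\|^2$. Since $\beta_k^2(2-\beta_k)\le\beta_k$, we obtain $E_{k+1}\le E_k-\|v_{k-1}\|^2/\gamma_k$. Hence $\hat E_k=E_k-\|v_{k-1}\|^2/(2\gamma_k)$ satisfies
\begin{equation}\label{den}
\tfrac12E_k\le\hat E_k\le E_k,\qquad\hat E_{k+1}\le\hat E_k-\tfrac18\gamma_kW_k^2 .
\end{equation}
It also follows that $\gamma_kW_k\le2\sqrt{\omega E_k}$ and $Z_{k+1}\le2Z_k$.

\emph{Step 2: the analogue of Lemma \ref{vir}.} Assume $\mu\le c_0$ and $E_{k+1}\le E_k$. Let $\tilde p$ be any point with $\|\tilde p\|\le B$ and $\|F(\tilde p)\|^2\le E_k$. Put $\sigma_k=\sqrt{s_k}$, $\nu_k=\nu(s_k)$, $\eps_k=\eps(\nu_k)$, and
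\[
\xi_k=q_k-\tilde p+b_{\sigma_k}(q_k),\qquad I_k=\tfrac12\|p_k-\tilde p\|^2+\alpha_{k-1}(v_{k-1},\xi_k)+X_k,\qquad X_k=(F(p_k),\zeta_{\nu_k}(p_k)).
\]
The ball of radius $2\gamma_kW_k$ around $p_k$ contains $q_k$, $p_{k+1}$ and $q_{k+1}$. On this ball, $\|F\|\le2\sqrt{E_k}$ and $D_\sigma\le CZ_k$ for $\sigma\le\sigma_{k+1}$. By Lemma \ref{cor}(i) and (ii),
\begin{equation}\label{dcomp}
\big|I_k-\tfrac12\|p_k-\tilde p\|^2\big|\le C(\sqrt\mu+\eps_k)Z_k\sqrt{s_kE_k}.
\end{equation}
Let $\Theta_k=I_{k+1}-I_k+\gamma_k(F(q_k),F(q_k)-F(\tilde p))$. Pairing (\ref{rec}) with $\xi_k$ and using (\ref{corr}), we find
\begin{align*}
\Theta_k={}&\tfrac12\|v_k\|^2-\beta_k(v_k,v_{k-1})+\alpha_k(v_k,\xi_{k+1}-\xi_k)+\frac{\gamma_k}{s_k}(F(q_k),\zeta_{\sigma_k}(q_k))\\
&+X_{k+1}-X_k-(v_k,b_{\sigma_k}(q_k)).
\end{align*}
To estimate the differences, move first the point along a segment and then the scale. Lemma \ref{cor} gives
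\begin{align*}
\|\xi_{k+1}-\xi_k\|&\le C\gamma_k\big((1+Z_k)W_k+\eps_kZ_k/s_k\big),\\
|X_{k+1}-X_k-(v_k,b_{\nu_k}(q_k))|&\le C\gamma_kZ_k\big(\gamma_kW_k^2+\nu_k\sqrt{E_k}\,W_k+\eps_k\sqrt{E_k/s_k}\big).
\end{align*}
With Lemma \ref{cor}(i) and $\gamma_k(\alpha_k+1)\le\mu s_k$, this yields
\begin{equation}\label{dvir}
|\Theta_k|\le C\gamma_k\Big(\eps_kZ_k\big(W_k+\sqrt{E_k/s_k}\big)+\mu(1+Z_k)s_kW_k^2+\nu_kZ_k\sqrt{E_k}\,W_k\Big).
\end{equation}

\emph{Step 3: stability.} Let $F^0(\tilde p)=0$, $k<k^*$ and $\mu(1+Z_k)\le c_0$. We have $\varphi^2\ge(1-2L\sqrt\omega)E_k-\mu s_kW_k^2$. Hence
\[
(F(q_k),F(q_k)-F(\tilde p))\ge\tfrac12(\varphi^2-\delta^2)\ge\tfrac\theta4E_k-\tfrac\mu2s_kW_k^2 .
\]
Set $\cE_k=I_k+\frac\theta8s_k\hat E_k$, and let $\nu\ge\nu_0$ with $\nu_0$ large. By (\ref{dcomp}), $\cE_k$ is comparable to $Z_k^2$. By (\ref{den}), (\ref{dvir}) and Young's inequality,
\[
\cE_{k+1}-\cE_k+C^{-1}\gamma_k(E_k+s_kW_k^2)\le C\gamma_k\Big(\frac{\eps_k^2}{s_k}+\frac{\nu_kW_k}{\sqrt{s_k}}\Big)\cE_k .
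\]
This is the discrete form of (\ref{gron}). Over any range $i\le j<k$ on which the assumptions hold, we have $\sum\gamma_jW_j^2\le8E_i$ and $\sum\gamma_j/s_j\le2\ln(s_k/s_i)$.

Start from an index $k_1$. The first of these sums gives $Z_k\le C\sqrt{s_k}\,Z_{k_1}$, which covers the indices with $s_k\le2s_0$. Beyond them, the discrete Gronwall lemma with $\nu=\nu_0$ gives $E_k\le\Psi_1^2s_k^{-1/2}$, as in Step 2 of Proposition \ref{stab}. For $\nu=\nu_0s^{1/8}$, the sum of $\gamma_j\nu_jW_j/\sqrt{s_j}$ over $s_j\in[S,2S)$ is then at most $C\nu_0\Psi_1S^{-1/8}$, and $\sum\gamma_j\eps_j^2/s_j$ is bounded. A second application of Gronwall's lemma gives
\begin{equation}\label{dstab}
Z_k^2+\sum_{k_1\le j<k}\gamma_j(E_j+s_jW_j^2)\le\tfrac14\Psi(Z_{k_1})^2,\qquad k_1\le k<k^*,
\end{equation}
as long as $\mu(1+Z_j)\le c_0$ for $k_1\le j\le k$. Here $\Psi$ is continuous and increasing, vanishes at $0$, and depends only on $L$, $\tau$ and $K_B$.

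Suppose $\mu(1+\Psi(Z_{k_1}))\le c_0$. Since $Z_{k+1}\le2Z_k$, induction shows that (\ref{dstab}) holds throughout, and that $Z_k\le\Psi(Z_{k_1})$ for $k_1\le k\le k^*$. With $\tilde p=p^\dagger$ and (\ref{init}) in mind, we choose $\omega_0$ and $r_0$ so that $\mu(2+\Psi(C_\tau\varrho))\le c_0$. As $s_k\to\infty$, it follows that $k^*<\infty$ for $\delta>0$.

\emph{Step 4: convergence.} Let $\delta=0$, and let $\bar k\le\infty$ be the first index with $E_k=0$. If $\bar k<\infty$, the iteration is constant from $\bar k$ on. Otherwise the series in (\ref{dstab}) converges, and $s_kE_k\to0$. For $k<n$, sum (\ref{dvir}) from $k$ to $n-1$ with $\tilde p=p_n$ and $\nu=\sqrt s$. Using (\ref{dcomp}) at both ends, we get
\[
\|p_k-p_n\|^2\le C\sqrt{s_kE_k}+C\sqrt{s_nE_n}+C\sum_{j\ge k}\gamma_j\big(E_j+s_jW_j^2+\eps_j^2/s_j\big),
\]
with $C$ independent of $k$ and $n$. So $p_k$ converges to a solution $p_\infty$.

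For noisy data, take $\tilde p=p_\infty$ and a finite $k_1\le\bar k$ with $\Psi(Z^0_{k_1})<1$. For small $\delta$ we have $k^*\ge k_1$, and Step 3 applies from $k_1$ because $2\mu\le c_0$. Thus
\[
\limsup_{\delta\to0}\ \max_{k_1\le k\le k^*}Z_k^\delta\le\Psi(Z^0_{k_1}).
\]
The right side can be made arbitrarily small. Hence $p^\delta_{k^*}\to p_\infty$. Since $E_{k^*-1}>\tau^2\delta^2$ when $k^*>1$, also $s_{k^*}\delta^2\to0$. Now $s_k$ grows like $k^2$ for $r<\infty$ and like $k$ for $r=\infty$, which gives the bounds on $k^*$. Morozov's index is at most $k^*$. Along a subsequence it is constant or tends to infinity, and we conclude as in Section 4.
\end{proof}

\section{The semilinear Cauchy problem}

The same argument applies to a problem with a unique solution. Let $d=2$ and assume (G1). We seek the flux $p\in P=L^2(\Sigma)$ on the inaccessible boundary in
\begin{equation}\label{CP}
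-\triangle u+u+af(u)=0\ \text{ in }\Omega_1,\qquad\dn u=p\ \text{ on }\Sigma,\qquad u=g_1,\ \ \dn u=g_2\ \text{ on }\Gamma .
\end{equation}
Define $F^\delta$ as before, with $C_\Gamma$ the trace constant of $\Omega_1$.

\begin{theorem}\label{cauchy}
Let $f\in C^2(\mathbb R)$ satisfy $0\le f'\le M$ and $|f''|\le M$, and let (\ref{CP}) have a solution $p^\dagger$. Then the conclusions of Theorems \ref{main} and \ref{disc} hold for (\ref{CP}), under the same conditions on the parameters, and all limits equal $p^\dagger$.
\end{theorem}

\begin{proof}
Now $z=z_c(h)$ and $v=v_c(w)$ solve $L_c\phi=0$ in $\Omega_1$, with Neumann data $(h,0)$ and $(0,w)$ on $(\Sigma,\Gamma)$. We have $A_ch=z|_\Gamma$ and $A_c^*w=v|_\Sigma$. In the plane, $\|z\|_\infty\le C\|z\|_{3/2,\Omega_1}\le C\|h\|$. Differentiability and (H0) follow as in Theorem \ref{H}.

At the inner boundary, $|U_z(0)|_1\le C\|h\|$ and $|U_v(0)|_0\le C\|A_c^*w\|$. The bounds on $\Gamma$ are unchanged. Apply (\ref{carl}) to $z=z_{\tilde c}(h)$ and $v=v_c(w)$, first for smooth data, with $\sigma=Ne^{N\ell}$. This gives
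\[
\|e^{Ny}\hat z\|_{L^2}\le CN^{-1}\big(\|h\|+\sigma\|A_{\tilde c}h\|\big),\qquad\|e^{-Ny}\hat v\|_{L^2}\le C\big(\|A_c^*w\|+\sigma^{-1}\|w\|\big).
\]
So the inequality of Lemma \ref{ext} holds. The proofs of (H1) and (H2) now contain only integrals over $\Omega_1$, which need no decay of $f''$. Finally, apply the first estimate to the difference of the states of two solutions, and let $N\to\infty$. This shows that the solution is unique.
\end{proof}

\section{Conclusions}

Under (\ref{f}) and (G1) or (G2), SOAR is a strongly convergent regularization method for the semilinear inverse source problem. With constant damping it converges from all initial data. With damping $r/t$, and in Nesterov's discrete form with a small step size, it converges from any prescribed ball once $r$ is large. It then stops after time $o(\delta^{-1})$, or after $o(\delta^{-1})$ steps.

Several questions remain open. We do not know whether one fixed $r$ serves for all initial data, or whether convergence is global for superlinear $f$. We also do not know whether Lemma \ref{ext} has a substitute in general three-dimensional geometries. Nonlinear versions of the coupled complex boundary formulation, and the discretization in space, have not been treated here.

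\appendix

\section*{Appendix A. Proof of (\ref{berg})}

All spaces are taken over $\Omega_0$. Uniformly in $c\in\mathcal C$, we have $\|\psi\|_2\le C\|L_c\psi\|_0$ for $\psi\in H_0^2$. So $L_cH_0^2$ is closed in $L^2$, and its orthogonal complement consists of the $L^2$ solutions of $L_c\phi=0$. This gives $g=\phi+L_c\psi$ with $\|\phi\|_0+\|\psi\|_2\le C\|g\|_0$. It remains to bound $\|\phi\|_1$ without differentiating $c$. We use the duality for harmonic functions, cf.\ \cite{Lig}.

Let $\mathcal B$ be the orthogonal projection onto the harmonic functions in $L^2$. Then $\mathcal Bk=k-\triangle\psi_k$, where $\psi_k\in H_0^2$ solves $\triangle^2\psi_k=\triangle k$. Since $\triangle^2:H^3\cap H_0^2\to H^{-1}$ is an isomorphism, $\mathcal B$ is bounded on $H^1$. By symmetry it is also bounded in the norm $\|\cdot\|_*$ of $(H^1)^*$.

Let $\mathsf d(x)=\operatorname{dist}(x,\Sigma)$, and let $k\in L^2$ be harmonic. Solving a Dirichlet problem, we can write $k=\operatorname{div}G$ with $\|G\|_0\le C\|k\|_*$. By the mean value property with a radial mollifier, $\mathsf d(x)|k(x)|$ is at most a constant times the average of $|G|$ over the ball of radius $\mathsf d(x)/2$ around $x$. The maximal theorem gives $\|\mathsf dk\|_0\le C\|k\|_*$.

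Now let $k\in L^2$ be arbitrary. By Hardy's inequality,
\[
|(\mathcal B((1+c)\psi),k)|\le C\|\psi/\mathsf d\|_0\,\|\mathsf d\,\mathcal Bk\|_0\le C\|\psi\|_1\|k\|_* .
\]
Hence $\|\mathcal B((1+c)\psi)\|_1\le C\|g\|_0$. Let $\phi_1\in H^2\cap H_0^1$ solve $\triangle\phi_1=(1+c)\phi$. Then $\phi-\phi_1$ is harmonic. Since $\mathcal B\triangle\psi=0$,
\[
\phi=\phi_1+\mathcal B(g-\phi_1)-\mathcal B((1+c)\psi).
\]
Each term on the right is bounded in $H^1$ by $C\|g\|_1$. \qed

\section*{Appendix B. Proof of Proposition \ref{fail}}

Let $u^\dagger=u^0(p^\dagger)$, $c^\dagger=af'(u^\dagger)$ and $v=v_{c^\dagger}(1)$. By the maximum principle, $v>0$ in $\Omega$.

(i) Choose $\phi\in C_c^\infty(\Omega_0)$ with $a\phi\not\equiv0$. For $\epsilon>0$, put
\[
p=p^\dagger+\epsilon L_{c^\dagger}\phi+g,\qquad g=a\big(f(u^\dagger+\epsilon\phi)-f(u^\dagger)-\epsilon f'(u^\dagger)\phi\big).
\]
The state of $p$ is $u^\dagger+\epsilon\phi$, so $F(p)=F(p^\dagger)=0$. Also $p\to p^\dagger$ as $\epsilon\to0$. By strict convexity of $f$, we have $g\ge0$ and $g\not\equiv0$. Therefore
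\[
(1,F'(p^\dagger)(p-p^\dagger))=\int_{\Omega_0}gv\,dx>0 .
\]
This contradicts (\ref{TCC}). If $V$ were convex, $F$ would vanish on the segment from $p^\dagger$ to $p$, which the same inequality excludes.

(ii) Let $K\subset\Omega_1$ be the closed ball, and let $p=p^\dagger+\epsilon$ with $\epsilon>0$. Then $u^0(p)>u^\dagger$. So $c=af'(u^0(p))$ satisfies $c\ge c^\dagger$, with strict inequality where $a>0$. Let $z=z_c(1)>0$, and suppose that $F'(p)1=F'(p^\dagger)h$ for some $h\in P$. Then $\psi=z_{c^\dagger}(h)-z$ has zero Cauchy data on $\Gamma$, and $L_{c^\dagger}\psi=(c-c^\dagger)z$ in $\Omega_1$. By unique continuation, $\psi=0$ in the connected set $\Omega_1\setminus K$. Green's formula now gives
\[
0=\int_{\Omega_1}v\,L_{c^\dagger}\psi\,dx=\int_K(c-c^\dagger)zv\,dx>0,
\]
a contradiction. \qed

\end{document}
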